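# Quasi-polynomial complexity of a randomly perturbed semismooth Newton method for regular difference-of-convex equations

Claude

*Autonomous unpublished manuscript*

**Abstract** A semismooth Newton direction need not decrease the norm of the residual. The usual remedies modify the direction or follow the kinks of the function one by one. We show that neither is needed for a regular difference-of-convex (DC) equation $H(x)=0$ in $\mathbb R^n$. Our assumptions bear on the set where $\|H\|$ is less than twice its initial value. There, $H$ has $1/\mu$-Lipschitz local inverses, and its components are differences of convex functions whose Lipschitz constants add up to at most $L$. Set $\kappa:=\max(L/\mu,100)$. After a small random perturbation of the starting point, $N=\kappa^{O(\log n)}$ semismooth Newton steps with the constant stepsize $1/N$ halve the residual with probability at least $3/4$. This yields a parameter-free algorithm that only solves linear systems, needs $\kappa^{O(\log n)}$ of them on average for each halving of the residual, and converges superlinearly almost surely. The bound becomes $\kappa^{O(1)}$ for the Newton-min method on regular complementarity problems in standard form whose function has a Lipschitz Jacobian of norm at most $1/2$. The proof rests on a volume estimate for the image of the kinks, in which an exponent of order $\log n$ is shown to be necessary. We also give a P-matrix linear complementarity problem with three unknowns on which every constant stepsize in $(0,1]$ produces an attracting cycle.

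**Keywords** complementarity problem · difference of convex functions · global convergence · iteration complexity · Newton-min algorithm · P-matrix · random perturbation · semismooth Newton.

**Mathematics Subject Classification (2020)** 26B25 · 49M15 · 65H10 · 65Y20 · 90C33.

## 1 Introduction

### 1.1 The nonsmooth equation

Let $n\geqslant2$ and let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. This paper studies the cost of solving
$$H(x)=0 \tag{1.1}$$
from a point $x_0$ that may be far from any solution. The semismooth Newton method [24,25] moves from $x$ along
$$d=-J^{-1}H(x),\qquad J\in\partial_BH(x), \tag{1.2}$$
where $\partial_BH(x)$ is the set of limits of Jacobians of $H$ at points tending to $x$. A leading example is the complementarity problem $0\leqslant F(x)\perp G(x)\geqslant0$, which is (1.1) with
$$H(x):=\min(F(x),G(x)). \tag{1.3}$$
Then (1.2) is a *Newton-min* direction. The problem is in *standard form* when $G$ is the identity. It is a *linear complementarity problem* (LCP) when, in addition, $F(x)=Mx+q$.

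If $H'$ exists, is $\ell$-Lipschitz and has inverses bounded by $1/\mu$, a safeguarded Newton method reaches the region of quadratic convergence in $O(1+\ell\|H(x_0)\|/\mu^2)$ steps; see [21] and, for recent developments, [31]. Kinks destroy the argument behind this bound. The direction (1.2) may increase $\|H\|$, as Dussault, Frappier and Gilbert show for an LCP with a P-matrix, that is, a matrix with positive principal minors [7; counter-example 2.4]. We ask whether such directions can nevertheless solve a regular equation from far away, and how many of them are needed.

### 1.2 A few globalization techniques

A first approach changes the direction so that it decreases $\|H\|$. For (1.3), the methods of [23,10] solve an LCP at each iteration. The polyhedral Newton-min algorithm of [7], which is our starting point, replaces this LCP by a system of linear equalities and inequalities. The inequalities come from the *negative kinks*, where $F_i$ and $G_i$ are negative and nearly equal. The regular accumulation points of that algorithm are solutions. Its construction is specific to the minimum function, and [7] leaves its complexity open.

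A second approach changes the equation. Reformulations with a smooth least-square function [8] have global complexity bounds [29]. Interior point methods solve P-matrix LCPs in a time that is polynomial in the size of the data and in the handicap of the matrix [15,19]. These techniques use the particular structure of the problem. The complexity theory of general nonsmooth minimization [16,17] deals with notions of stationarity rather than with the size of a residual, and semilocal theorems [25,27] need a favorable initial point.

A third approach follows the *Newton path* $\tau\mapsto H^{-1}(\tau H(x_0))$, or that of a piecewise affine model, from one kink to the next [14,9,11,26]. It works under assumptions of local invertibility, but the path may meet exponentially many kinks.

To our knowledge, for DC equations that are only assumed to be uniformly locally invertible, no method had a complexity bound that is subexponential in $n$.

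### 1.3 A preview of the results

We work under assumption 2.1 below: on a level set, $H$ is DC and uniformly locally invertible. This assumption defines a condition number $\kappa\geqslant n$. It involves no monotonicity, and it restricts neither the number of kinks nor the way they meet.

Theorem 4.3 concerns the damped iteration $z_{k+1}=z_k+d_k/N$, where $d_k$ is given by (1.2). It states that $N=\kappa^{O(\log n)}$ steps from a randomly perturbed point halve the residual with probability at least $3/4$. Theorem 4.4 deduces the global complexity and the fast local convergence of an algorithm that knows neither $\kappa$ nor the DC decomposition. For problems in standard form with $F'$ Lipschitz and $\|F'\|\leqslant1/2$, the bound is polynomial in $\kappa$. After scaling, this covers all P-matrix LCPs (corollary 4.5).

The proof has two parts. First, the iteration is accurate wherever $H$ is nonsmooth in at most one direction (section 4.1). Second, a random Newton path stays away from all the other kinks. The second part is the heart of the matter, because the path is a segment in the space of residuals and $H$ can distort volumes by a factor $\kappa^n$. We show that a distortion $\kappa^r$ inside a cube requires $r$ directions of nonsmoothness, and that subcubes retaining $r/2$ such directions are rare enough to offset it. Since $r$ can be halved only about $\log_2n$ times, the loss $\kappa^n$ is replaced by $\kappa^{O(\log n)}$ (theorem 3.5). That estimate is optimal up to the constant in the exponent (proposition 3.7).

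Several ideas come from earlier work. That a generic path avoids kinks of codimension two, and crosses the others when the determinant keeps its sign, is classical [9,2]. Random paths are used for complexity bounds in [3,28]. Lemma 3.1 is a quantitative form of a known fact on the singularities of convex functions [1], in the spirit of [5]; its case $r=1$ is close to an estimate in [18]. Veselý and Zajíček proved the related qualitative result that a bi-Lipschitz DC map in $\mathbb R^n$ has a locally DC inverse [30; theorem 5.2].

Our exponents are large and have not been optimized. Also, the convergence theorems of [7] need regularity at only one accumulation point, so they are not special cases of ours.

### 1.4 Notation and definitions

Norms are Euclidean norms or the associated operator norms. We write $B(z,s)$ for an open ball, $|S|$ for the Lebesgue measure of a set $S$, and $S^t:=S+B(0,t)$. *Cubes* are half-open, with edges parallel to the basis vectors $e_i$. The subdifferential of a convex function $f$ is denoted by $\partial f$, and $\partial f(S)$ is the union of the sets $\partial f(z)$ for $z\in S$. The set $\partial_BH(S)$ is defined in the same way.

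## 2 Damped semismooth Newton iterations

Section 2.1 describes the class of equations. Section 2.2 shows that damping alone can fail in this class, which motivates the algorithm of section 2.3.

### 2.1 Regular DC equations

**Assumption 2.1 (regular DC equation)** Let $h_0:=\|H(x_0)\|>0$ and $\mathcal L:=\{z:\|H(z)\|<2h_0\}$. There are positive constants $\mu$ and $L$ with the following properties.

(R) Each point of $\mathcal L$ has a neighborhood on which $\|H(z)-H(z')\|\geqslant\mu\|z-z'\|$.

(D) On each connected component of $\mathcal L$, one has $H_i=f_i-f_{n+i}$ for $1\leqslant i\leqslant n$, where $f_1,\dots,f_{2n}:\mathbb R^n\to\mathbb R$ are convex functions whose Lipschitz constants add up to at most $L$.

The *condition number* is $\kappa:=\max(L/\mu,100)$. □

Each row of a Jacobian of $H$ in $\mathcal L$ has norm at least $\mu$, so that $\kappa\geqslant n$. We shall often use $\kappa\geqslant\max(n,100)$ to absorb constants.

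In (D), it suffices to bound the subgradients of $f_j$ on the component, since $f_j$ can be replaced by the supremum of its supporting affine functions at the points of that component. DC functions include the $C^{1,1}$ functions and are stable under sums, minima, maxima and composition [12]. Hence (D) holds for the usual reformulations of complementarity problems and box-constrained variational inequalities with $C^{1,1}$ data, when $\mathcal L$ is bounded. In general, $L$ can be much larger than the Lipschitz constant of $H$.

By Clarke's inverse function theorem [6; theorem 7.1.1], (R) holds if, at each $z\in\mathcal L$, the matrices in the convex hull of $\partial_BH(z)$ are nonsingular and those of $\partial_BH(z)$ have inverses bounded by $1/\mu$.

The next lemma is classical.

**Lemma 2.2 (inversion on a level set)** *Suppose that (R) holds, that $0<h\leqslant h_0$, and that $X$ is a connected component of $\{z:\|H(z)\|<2h\}$. Then $H$ is a bijection from $X$ onto $B(0,2h)$ with a $1/\mu$-Lipschitz inverse. The matrices of $\partial_BH(X)$ have inverses bounded by $1/\mu$ and determinants of the same sign.*

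*Proof* By (R) and the invariance of domain, $H$ is a local homeomorphism on $X$. A partial lift of a segment of $B(0,2h)$ is Lipschitz by (R). It therefore has a limit, which lies in $X$, and it can be continued. Hence all segments can be lifted, and the continuation argument of Hadamard's theorem [22; §5.3] shows that $H:X\to B(0,2h)$ is a homeomorphism. Its inverse is locally $1/\mu$-Lipschitz on a convex set, hence globally so. At a point of differentiability, $\|H'(z)^{-1}\|\leqslant1/\mu$ and the sign of $\det H'(z)$ is the degree of this homeomorphism. Both properties pass to limits of Jacobians. □

**Example 2.3 (complementarity problems)** Let $H$ be given by (1.3). Suppose that the gradients of the $F_i$ and $G_i$ are $\ell$-Lipschitz on $\mathbb R^n$ and bounded by $\ell_0$ on $\mathcal L$.

Consider the matrices whose $i$th row is the derivative at $z$ of a function attaining the minimum in $H_i(z)$. Condition (R) holds if, at each $z\in\mathcal L$, they have determinants of one sign and inverses bounded by $1/\mu$. Indeed, the determinant is linear in each row, so their convex combinations are nonsingular.

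Under (R), a component of $\mathcal L$ contains a zero $\bar x$ of $H$ and lies in $B(\bar x,2h_0/\mu)$. Therefore (D) holds with
$$f_i(z):=\frac\ell2\|z-\bar x\|^2,\qquad f_{n+i}:=\max(f_i-F_i,\,f_i-G_i),\qquad \frac L\mu=n\Big(\frac{\ell_0}\mu+\frac{4\ell h_0}{\mu^2}\Big). \tag{2.1}$$
The same value of $L$ is valid when each $H_i$ is the minimum of any number of such functions, as in discrete Bellman equations. □

### 2.2 Constant stepsizes

The *damped iteration* with stepsize $\alpha\in(0,1]$ is
$$z_{k+1}=z_k+\alpha d_k,\qquad d_k=-J_k^{-1}H(z_k),\qquad J_k\in\partial_BH(z_k). \tag{2.2}$$
One might expect it to converge on a regular equation as soon as $\alpha$ is small. This is false. The data below belong to the family used in [4] to produce cycles for $\alpha=1$.

**Counter-example 2.4 (a cycle for every stepsize)** Consider the LCP with
$$M=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix}\qquad\text{and}\qquad q=\begin{pmatrix}1\\1\\1\end{pmatrix}.$$
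Since $M$ is a P-matrix, assumption 2.1 holds. Let $\beta:=1-\alpha$ and
$$z_0:=-\frac{(1,\beta^2,\beta)}{1+\beta+\beta^2}.$$
With indices taken modulo 3, one has $F_i(x)-x_i=1+3x_{i-1}$. Since $3\beta^2\leqslant3\beta<1+\beta+\beta^2<3$, this gives $H(x)=(x_1,F_2(x),x_3)$ near $z_0$. Hence $z_0+d_0=-e_2$ and
$$z_1=\beta z_0-\alpha e_2=-\frac{(\beta,1,\beta^2)}{1+\beta+\beta^2}.$$
This is a cyclic shift of $z_0$, so that $z_3=z_0$ by symmetry. Near $z_0$, three iterations form a homothety of ratio $\beta^3<1$. The cycle is therefore attracting. As $\alpha\to0$, it shrinks to $-(1,1,1)/3$, where three negative kinks meet. □

### 2.3 Statement of the algorithm

Backtracking replaces a rejected Newton step by one step with stepsize $1/N$. The following algorithm replaces it by $N$ such steps, taken from a perturbed point.

**Algorithm 2.5 (perturbed damped Newton algorithm)** Given an iterate $x$, its successor $x_+$ is obtained as follows.

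1. *Stopping test.* Stop if $H(x)=0$.
2. *Unit step.* Compute $d$ by (1.2). If $\|H(x+d)\|\leqslant\frac12\|H(x)\|$, return $x_+:=x+d$.
3. *Damped trials.* Otherwise, for $N=2,4,8,\dots$, do the following.
   - 3.1. Draw $\xi$ uniformly in $[-\frac12,\frac12)^n$ and set $z_0:=x+N^{-1/42}\|d\|\,\xi$.
   - 3.2. Perform $N$ iterations (2.2) with $\alpha=1/N$. Abandon the trial if some $z_k$ satisfies $\|H(z_k)\|\geqslant2\|H(x)\|$.
   - 3.3. If the trial is completed and $\|H(z_N)\|\leqslant\frac12\|H(x)\|$, return $x_+:=z_N$.

The algorithm uses only values of $H$ and matrices of $\partial_BH$. The convex functions $f_j$ appear only in the analysis.

## 3 Volume of the kinks

Fix $x$ with $0<h:=\|H(x)\|\leqslant h_0$, and let $X$ be the component of $\{\|H\|<2h\}$ containing $x$. Replacing $H$ by $z\mapsto H(hz/\mu)/h$, and similarly for the $f_j$, only rescales the iterates. From here to the end of section 4.2, we work with this *normalized* equation. Thus $\|H(x)\|=1$, the Lipschitz constants of the $f_j$ add up to at most $\kappa$, and $H:X\to B(0,2)$ is a bijection such that
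$$\|z-z'\|\leqslant\|H(z)-H(z')\|\leqslant\kappa\|z-z'\|\qquad\text{for } z,z'\in X. \tag{3.1}$$
We denote its inverse by $H^{-1}$. For $J\in\partial_BH(X)$, one has $\|J\|\leqslant\kappa$ and $\|J^{-1}\|\leqslant1$. If $z\in X$ and $\|H(z)\|+\kappa t\leqslant2$, then $B(z,t)\subseteq X$. Finally, with $D:=|\det H'|$ defined wherever $H$ is differentiable, $|H(A)|=\int_AD$ for every Borel set $A\subseteq X$.

### 3.1 Order of a kink

For a nonempty set $S$, define
$$Z(S):=\sum_{j=1}^{2n}\overline{\operatorname{co}}\,\partial f_j(S)\qquad\text{and}\qquad\omega_S(u):=\max_{g,g'\in Z(S)}(g-g')^{\mathsf T}u.$$
The set $Z(S)$ is convex and compact, and its elements have norm at most $\kappa$. For $\varepsilon\in(0,1]$, the *order* $r_\varepsilon(S)$ is the least codimension of a subspace on which $\omega_S(u)\leqslant\varepsilon\|u\|$. It counts the directions in which the slopes vary significantly on $S$, and it is nondecreasing in $S$. We set
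$$\mathcal K_r(\varepsilon,s):=\{z:r_\varepsilon(B(z,s))\geqslant r\}.$$
The complement of this set is closed, by the compactness of the set of subspaces of a given dimension.

If $z\in X$ and $J\in\partial_BH(z)$, the sum rule for generalized gradients [6] provides $g^j\in\partial f_j(z)$ such that the $i$th row of $J$ is $(g^i-g^{n+i})^{\mathsf T}$. The width of a sum of convex sets is the sum of their widths, so that
$$\|(J-J')u\|\leqslant\omega_S(u)\qquad\text{for } J,J'\in\partial_BH(S\cap X). \tag{3.2}$$

**Lemma 3.1 (kinks of high order are rare)** *For every cube $Q$ of side $t$, every integer $r\geqslant0$, every $\varepsilon\in(0,1]$ and every $s>0$,*
$$|Q\cap\mathcal K_r(\varepsilon,s)|\leqslant\Big(\frac{\kappa^8s}{\varepsilon^2t}\Big)^r|Q|.$$

*Proof* We may assume that $1\leqslant r\leqslant n$. Let $\Phi:=\sum_jf_j$, $z\in\mathcal K_r(\varepsilon,s)$ and $Z:=Z(B(z,s))$. The subgradient inequalities and the Lipschitz continuity of the $f_j$ give
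$$\Phi(z+u)\geqslant\Phi(z)+g^{\mathsf T}u-2\kappa s\qquad\text{for all } g\in Z,\ u\in\mathbb R^n. \tag{3.3}$$

By John's theorem [13], $g_0+\mathcal E\subseteq Z\subseteq g_0+n\mathcal E$ for some $g_0$ and some centered ellipsoid $\mathcal E$, possibly flat. At least $r$ semi-axes of $\mathcal E$ exceed $\varepsilon/(2n)$, since otherwise the span of the other axes would show that the order is less than $r$. Hence $Z-g_0$ contains the ball of radius $\varepsilon/(2n)$ of an $r$-dimensional subspace.

Let the columns of $U$ form a basis of this subspace, and choose a set $I$ of $r$ rows that maximizes $|\det U_I|$. By Cramer's rule, the entries of $UU_I^{-1}$ are bounded by 1. Every $w\in\mathbb R^I$ is therefore the coordinate projection of a vector of the subspace of norm at most $n\|w\|$. Thus the projection of $Z$ on $\mathbb R^I$ contains a ball of radius $\varepsilon':=\varepsilon/(2n^2)$.

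For each $I$, fix an $\varepsilon'/2$-net of the closed ball of radius $\kappa$ of $\mathbb R^I$, with at most $(5\kappa/\varepsilon')^r$ points. By (3.3), some point $\bar g$ of the net satisfies
$$\Phi(z+u)\geqslant\Phi(z)+\bar g^{\mathsf T}u+\frac{\varepsilon'}2\|u\|-2\kappa s\qquad\text{for all } u\in\mathbb R^I. \tag{3.4}$$
Suppose that $z$ and $z'$ satisfy (3.4) with the same pair $(I,\bar g)$ and that $z'-z\in\mathbb R^I$. Adding the two inequalities with $u=\pm(z'-z)$ gives $\|z-z'\|\leqslant4\kappa s/\varepsilon'$. By Fubini's theorem, the points satisfying (3.4) for a given pair fill a fraction at most $(4\kappa s/(\varepsilon't))^r$ of $Q$. There are at most $(5n\kappa/\varepsilon')^r$ pairs. The total fraction is at most $(80n^5\kappa^2s/(\varepsilon^2t))^r$, which proves the lemma. □

**Lemma 3.2 (the order controls the determinant)** *If $S\subseteq X$ and $r=r_{1/n}(S)$, then $|\det J'|\leqslant3\kappa^r|\det J|$ for all $J,J'\in\partial_BH(S)$.*

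*Proof* The matrix $A:=J^{-1}J'$ has norm at most $\kappa$. By (3.2), $\|Au\|\leqslant(1+1/n)\|u\|$ on a subspace of codimension $r$. Hadamard's inequality, in an orthonormal basis adapted to that subspace, gives $|\det A|\leqslant(1+1/n)^n\kappa^r$. □

### 3.2 Kinks in the space of residuals

We now transfer lemma 3.1 to the image of $H$. The key fact is that an upper Riemann sum of $D$ is already comparable to its integral at a quasi-polynomially small mesh. Set
$$m:=\lceil\log_2(n+2)\rceil\qquad\text{and}\qquad\nu:=\lceil\kappa^{13}\rceil.$$

**Proposition 3.3 (upper sums of the determinant)** *Divide a cube $Q\subseteq X$ into equal cubes $Q'$ whose side is $\nu^m$ times smaller. Then*
$$\sum_{Q'}|Q'|\,\sup_{Q'}D\leqslant3m\,|H(Q)|.$$

*Proof* Perform the division in $m$ generations, dividing the side by $\nu$ each time. A cube $Q'$ determines a chain $Q=Q_0\supseteq\dots\supseteq Q_m=Q'$. Let $r_j:=r_{1/n}(Q_j)$. There is some $j<m$ with
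$$r_{j+1}\geqslant r_j/2. \tag{3.5}$$
Otherwise $r_j\geqslant2r_{j+1}+1$ for all $j$, and $r_0\geqslant2^m-1>n$.

Fix $j<m$ and a cube $P$ of generation $j$. Let $t$ be its side and $r:=r_{1/n}(P)$. The children of $P$ of order at least $r/2$ lie in $\mathcal K_{\lceil r/2\rceil}(1/n,nt/\nu)$. By lemma 3.1, their total volume is at most
$$(\kappa^8n^3/\nu)^{\lceil r/2\rceil}|P|\leqslant\kappa^{-r}|P|.$$
By lemma 3.2, the cubes $Q'\subseteq P$ that satisfy (3.5) for this $j$ contribute to the sum at most
$$\kappa^{-r}|P|\,\sup_PD\leqslant3|P|\,\inf_PD\leqslant3|H(P)|.$$
It remains to add these bounds over the cubes $P$ of generation $j$, and then over $j$. □

**Definition 3.4 (kink bound)** A number $\Theta\geqslant1$ is a *kink bound* if
$$|H(S\cap\mathcal K_r(\varepsilon,s))|\leqslant\Big(\frac{\Theta s}{\varepsilon^2t}\Big)^r|H(S^t)| \tag{3.6}$$
for $r\in\{1,2\}$, for all $\varepsilon,t\in(0,1]$ and $s>0$, and for all Borel sets $S$ with $S^t\subseteq X$. □

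**Theorem 3.5 (quasi-polynomial kink bound)** *Under assumption 2.1, $\Theta=\kappa^{14m+10}$ is a kink bound.*

*Proof* Tile $\mathbb R^n$ with cubes of side $t/n$. A tile $Q$ that meets $S$ lies in $S^t$. Divide it as in proposition 3.3 and apply lemma 3.1 to each $Q'$. This gives
$$|H(Q\cap\mathcal K_r(\varepsilon,s))|\leqslant\Big(\frac{\kappa^8n\nu^ms}{\varepsilon^2t}\Big)^r\sum_{Q'}|Q'|\sup_{Q'}D\leqslant3m\Big(\frac{\kappa^8n\nu^ms}{\varepsilon^2t}\Big)^r|H(Q)|.$$
Add over these tiles, and use $3m\leqslant\kappa$ and $\nu\leqslant\kappa^{14}$. □

### 3.3 Complementarity problems in standard form

When the functions $G_i-F_i$ form a well-conditioned system of coordinates, the kinks can be treated separately. In standard form with $F'$ bounded, this is achieved by multiplying $F$ by a small positive constant. This does not change the solutions, but assumption 2.1 must then hold for the scaled problem.

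**Proposition 3.6 (polynomial kink bound)** *Suppose that, before normalization, $H(x)=\min(F(x),x)$, where $F'$ is $\ell$-Lipschitz and $\|F'\|\leqslant1/2$ on $\mathbb R^n$. Suppose that (R) holds, and use (2.1) with $\ell_0=1$. Then $\Theta=\kappa^4$ is a kink bound.*

*Proof* After normalization, $H=\min(F,G)$, where $G$ is linear and $G-F$ is a positive multiple of a map $T$ with $\|T'-\mathrm{Id}\|\leqslant1/2$. Thus $T$ is a diffeomorphism of $\mathbb R^n$, it is $\frac32$-Lipschitz, and its inverse is 2-Lipschitz. Since $\mu\leqslant\ell_0=1$, (2.1) shows that $F'$ and $T'$ are Lipschitz with the constant $\hat\ell:=\kappa/(4n)$. So are $\nabla f_1,\dots,\nabla f_n$ on $X$.

We may assume that $s<\varepsilon^2t/\kappa^4$, since (3.6) is obvious otherwise. Let $z\in S$ and $I(z):=\{i:|T_i(z)|<2s\}$. If $i\notin I(z)$, then $T_i$ keeps its sign on $B(z,s)$, and $\partial f_{n+i}(B(z,s))$ lies within $2\hat\ell s$ of a point. If $i\in I(z)$, this set lies within $2\hat\ell s$ of a segment parallel to $\nabla T_i(z)$. Hence, for $u$ orthogonal to the $\nabla T_i(z)$ with $i\in I(z)$,
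$$\omega_{B(z,s)}(u)\leqslant6n\hat\ell s\|u\|\leqslant\varepsilon\|u\|.$$
Therefore $S\cap\mathcal K_r(\varepsilon,s)$ is covered by the sets $A_I:=\{z\in S:I\subseteq I(z)\}$, where $I$ has $r$ elements.

Fix $I$. Consider the vectors $a\in\mathbb R^I$ whose components are multiples of $4s$ in $[0,t/(4\kappa)]$. There are at least $(t/(16\kappa s))^r$ of them. The maps $\varphi_a(z):=T^{-1}(T(z)+a)$ move points by at most $t/\kappa$, and the sets $\varphi_a(A_I)$ are disjoint subsets of $S^t$. Moreover,
$$\det\varphi_a'(z)=\frac{\det T'(z)}{\det T'(\varphi_a(z))}\geqslant\Big(1+\frac1{2n}\Big)^{-n}\geqslant\frac12.$$
For $i\notin I$, the map $\varphi_a$ preserves $T_i$. For almost all $z$, the $i$th rows of $H'(z)$ and $H'(\varphi_a(z))$ then differ by at most $1/(4n)$. Hadamard's inequality for the rows of $H'(z)H'(\varphi_a(z))^{-1}$ gives $D(z)\leqslant2\kappa^rD(\varphi_a(z))$.

It follows that $|H(A_I)|\leqslant4\kappa^r|H(\varphi_a(A_I))|$. Averaging over $a$ and adding over $I$, we get
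$$|H(S\cap\mathcal K_r(\varepsilon,s))|\leqslant(64n\kappa^2s/t)^r|H(S^t)|,$$
which implies (3.6). □

### 3.4 Sharpness of the volume estimate

The next result is not used in section 4. It shows that theorem 3.5 cannot be made polynomial.

**Proposition 3.7 (the logarithmic exponent is necessary)** *Let $n\geqslant2$ be a power of 2. There is $c_n>0$ such that, for arbitrarily large $\kappa$, some normalized equation satisfying assumption 2.1 with $L=\kappa$ has no kink bound smaller than $c_n\kappa^{(\log_2n)/8-1}$, whichever decomposition is used in (D).*

*Proof* We wind a strip of width $2\delta$ into a spiral of fixed area, and then nest $\log_2n$ such windings without multiplying their distortions. Below, $\delta$ is small and the constants in $O(\cdot)$ depend at most on $n$.

1) *A planar map.* Identify $(u,v)\in\mathbb R^2$ with the complex number $w=(u-v)+\mathrm iv=\rho\exp(\mathrm i\phi)$, so that $u=\rho(\cos\phi+\sin\phi)$. Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,\frac14]$, equals $2\pi$ on $[\frac12,\infty)$, and satisfies $\chi'\geqslant1$ on $U:=[0.3,0.4]$.

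Take a smooth $\pi$-periodic function $\zeta$, equal to $\cos\phi+\sin\phi$ for $|\phi|\leqslant20\delta$, with
$$\zeta=1+O(\delta),\qquad-O(\delta)\leqslant\zeta'\leqslant2,\qquad\zeta''=O(1/\delta).$$
To obtain $\zeta'$, cut off $\cos\phi-\sin\phi$ outside $|\phi|\leqslant40\delta$, and subtract $O(\delta)$ times a fixed bump supported away from 0 to make the mean vanish.

Let $\delta:=c/k$, where $k$ is a large integer and $c$ is a small absolute constant, and define
$$W(w):=w\exp\big(\mathrm ik\chi(\rho\zeta(\phi))\big).$$
This map is the identity for $\rho\notin[\frac15,\frac35]$, hence outside a compact subset of $(-1,1)^2$. It preserves $\rho$, and $\det W'=1+k\chi'(\rho\zeta)\rho\zeta'\geqslant\frac12$ if $c$ is small. It is therefore a smooth diffeomorphism, with $W'=O(1/\delta)$, $(W')^{-1}=O(1/\delta)$ and $W''=O(\delta^{-2})$.

On the strip $|v|\leqslant2\delta$, one has $W(w)=w\exp(\mathrm ik\chi(|u|))$. There, $\partial_uW=O(1+k\chi'(|u|))$ and $\det W'\geqslant1+k\chi'(|u|)/10$. Consequently, on that strip,
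$$\partial_vW=O(1),\qquad\partial_v^2W=0,\qquad\text{the second row of }(W')^{-1}\text{ is }O(1). \tag{3.7}$$

Choose smooth even functions $\beta_1,\beta_2$ whose second derivatives take values in $[0,\delta^{-5}]$ and vanish outside $[-2,2]$. Require $\beta_1''=\delta^{-5}$ on $[-1,1]$. Require $\beta_2''=1$ on $[0,\delta]$, $\beta_2''\geqslant1$ on $[\delta,2\delta]$, and $\beta_2''=\delta^{-5}$ on $[2\delta,1]$. Set $\beta(u,v):=\beta_1(u)+\beta_2(v)$. By (3.7) and the bound on $W''$, the Hessian of $\beta+a^{\mathsf T}W$ is positive semidefinite for all $a\in[-1,1]^2$. Also, $\nabla\beta=O(\delta^{-5})$, and $|\partial_v\beta|\leqslant\delta$ when $|v|\leqslant\delta$.

2) *Nesting.* Define diffeomorphisms $W_j$ of $\mathbb R^{2^j}$ as follows. The map $W_0$ is the identity. For $u,v\in\mathbb R^{2^j}$, let $y:=\delta W_j(v/\delta)$ and
$$W_{j+1}(u,v):=(u',v'),\qquad\text{where }(u_i',v_i'):=W(u_i,y_i).$$
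Set $S_0:=[-1,1]$ and $S_{j+1}:=U^{2^j}\times\delta S_j$. We prove the following claims by induction, for $2^j\leqslant n$.

(a) If the $i$th component of $W_j(z)$ lies outside $[-1,1]$, then, near $z$, this component equals $z_i$ and the other ones do not depend on $z_i$. In particular, $W_j$ maps $[-1,1]^{2^j}$ into itself.

(b) $W_j'$ and $(W_j')^{-1}$ are $O(1/\delta)$.

(c) There is a smooth function $\Phi_j$ with $\nabla\Phi_j=O(\delta^{-6})$ such that $\Phi_j+a^{\mathsf T}W_j$ is convex for all $a\in[-1,1]^{2^j}$.

(d) $|W_j(S_j)|$ has a positive lower bound independent of $\delta$.

They are clear for $j=0$, with $\Phi_0=0$. Claim (a) passes to $j+1$ because $W$ is the identity near any point whose image lies outside $[-1,1]^2$.

Call an index $i$ *inner* if $|y_i|\leqslant\delta$, and *outer* otherwise. By (a), $W_j'(v/\delta)$ is block diagonal for this partition, and its outer block is the identity. In the chain rule for $W_{j+1}'$, the inner block is multiplied only by the vectors $\partial_vW(u_i,y_i)$ with $i$ inner. In $(W_{j+1}')^{-1}$, its inverse is multiplied only by the corresponding second rows of $(W')^{-1}$. So (b) follows from (3.7).

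For (c), set $\Phi_{j+1}(u,v):=\sum_i\beta(u_i,y_i)+C\delta\,\Phi_j(v/\delta)$, where $C$ is a large constant. Given $a_i\in[-1,1]^2$, the function $\psi(u,y):=\sum_i(\beta+a_i^{\mathsf T}W)(u_i,y_i)$ is convex. Viewed as a function of $(u,v)$, it has a Hessian equal to a positive semidefinite matrix plus $\sum_i(\partial_{y_i}\psi)\nabla^2y_i$. For outer indices, $\nabla^2y_i=0$. For inner indices, $|\partial_{y_i}\psi|\leqslant C$. By (c) at level $j$, adding the Hessian of $C\delta\,\Phi_j(v/\delta)$ gives a positive semidefinite matrix. The gradient bound follows from (b).

Finally, $\det W'\geqslant k/10$ on $U\times[-\delta,\delta]$. This yields $|W_{j+1}(S_{j+1})|\geqslant(c/100)^{2^j}|W_j(S_j)|$, which is (d).

3) *Adding a kink.* Let $j:=\log_2n$ and
$$H(z):=\frac1nW_j(\lambda\Pi(z)),\qquad\Pi(z):=(z_1,\dots,z_{n-1},\min(z_n,2z_n)),\qquad\lambda:=n\sup\|(W_j')^{-1}\|.$$
Here $1\leqslant\lambda=O(1/\delta)$, and $H$ is a homeomorphism of $\mathbb R^n$ that satisfies (R) with $\mu=1$.

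If $f$ is convex and $\Gamma$-Lipschitz, then $f\circ\Pi+\Gamma|z_n|$ is convex. Indeed, it is the value at $\xi=|z_n|$ of $f(z_1,\dots,z_{n-1},(3z_n-\xi)/2)+\Gamma\xi$, which is jointly convex and nondecreasing in $\xi$. Writing each component of $W_j$ as $(\Phi_j+W_{j,i})-\Phi_j$, we obtain (D) with Lipschitz constants $O(\delta^{-7})$. So we may take $L=\kappa:=\delta^{-8}$.

Let $S:=\Pi^{-1}(S_j/\lambda)$. By (a) and (d), $H(S)$ lies in $B(0,1)$ and its volume is bounded below independently of $\delta$. A point $z\in S$ satisfies $|z_n|\leqslant\delta^j$, and its projection on $\{z_n=0\}$ lies in $X$ by (a). At this projection, $\partial_BH$ contains matrices $J,J'$ with $J'e_n=2Je_n$, so that $\|(J'-J)e_n\|\geqslant1$. By (3.2), $S\subseteq\mathcal K_1(\frac12,2\delta^j)$ for every decomposition. With $t=1/\kappa$, inequality (3.6) gives $|H(S)|\leqslant8\Theta\kappa\delta^j|B(0,2)|$, and the conclusion follows. □

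## 4 Algorithm analysis

We first bound the error made by the damped iteration where the order is at most one (section 4.1). We then show that, with high probability, it meets no other region (section 4.2). The complexity of algorithm 2.5 follows (section 4.3).

### 4.1 Crossing a kink of order one

For the iteration (2.2), define the *defect* $\Delta_k$ by
$$H(z_{k+1})=(1-\alpha)H(z_k)+\Delta_k. \tag{4.1}$$
A single defect can be as large as the step, which explains why descent may fail. Convexity controls the sum of the defects.

**Lemma 4.1 (accumulated defects)** *Let $z_0,\dots,z_b$ be iterates of (2.2) that lie in a set $S\subseteq X$, and suppose that $2\kappa\alpha b\leqslant\varepsilon\leqslant1/(2\kappa)$.*

1) *If $r_{1/2}(S)=0$, then $\sum_{k<b}\|\Delta_k\|\leqslant3\alpha$.*
2) *If $r_\varepsilon(S)\leqslant1$, then $\sum_{k<b}\|\Delta_k\|\leqslant4\kappa\alpha+\kappa^4\sqrt\varepsilon\,\alpha b$.*

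*Proof* For $0\leqslant k\leqslant b$, one has $\|d_k\|\leqslant2$. Choose $g_k^j\in\partial f_j(z_k)$ that represent the rows of $J_k$, as in section 3.1, and set
$$g_k:=\sum_jg_k^j\in Z(S)\qquad\text{and}\qquad a_k:=(g_{k+1}-g_k)^{\mathsf T}d_k.$$
By convexity,
$$0\leqslant f_j(z_{k+1})-f_j(z_k)-\alpha(g_k^j)^{\mathsf T}d_k\leqslant\alpha(g_{k+1}^j-g_k^j)^{\mathsf T}d_k.$$
Adding over $j$ and bounding the Euclidean norm by the sum of the absolute values, we get
$$\|\Delta_k\|\leqslant\alpha a_k\qquad\text{and}\qquad\|(J_{k+1}-J_k)d_k\|\leqslant a_k. \tag{4.2}$$
It remains to bound $\Sigma:=\sum_{k<b}a_k$.

1) The identity
$$J_{k+1}(d_{k+1}-d_k)=H(z_k)-H(z_{k+1})-(J_{k+1}-J_k)d_k$$
and (4.2) give $\|d_{k+1}-d_k\|\leqslant2\kappa\alpha+a_k$. Since $r_{1/2}(S)=0$, one has $\|g_k-g_0\|\leqslant\frac12$. Summation by parts yields
$$\Sigma=(g_b-g_0)^{\mathsf T}d_b-\sum_{k<b}(g_{k+1}-g_0)^{\mathsf T}(d_{k+1}-d_k)\leqslant1+\frac12(\varepsilon+\Sigma).$$
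Hence $\Sigma\leqslant3$.

2) Let $c$ be a unit vector such that $\omega_S(u)\leqslant\varepsilon\|u\|$ for $u\perp c$. Set $t_k:=c^{\mathsf T}d_k$ and $\gamma_k:=c^{\mathsf T}g_k\in[-\kappa,\kappa]$, and orient $c$ so that $t_0\geqslant0$. Then
$$|a_k-(\gamma_{k+1}-\gamma_k)t_k|\leqslant2\varepsilon. \tag{4.3}$$

We now compare $t_k$ with $t_0$. The matrix $A_k:=J_0^{-1}J_k$ has its singular values in $[1/\kappa,\kappa]$, and its determinant is positive by lemma 2.2. By (3.2), the matrix $E_k:=(A_k-\mathrm{Id})(\mathrm{Id}-cc^{\mathsf T})$ has norm at most $\varepsilon$. For $\theta\in[0,1]$, the singular values of $A_k-\theta E_k$ are therefore at least $1/(2\kappa)$, and its determinant remains positive.

The number $\lambda_k:=c^{\mathsf T}A_kc$ is both the determinant and an eigenvalue of $A_k-E_k=\mathrm{Id}+(A_k-\mathrm{Id})cc^{\mathsf T}$. Moreover, $c^{\mathsf T}A_kd_k=\lambda_kt_k+c^{\mathsf T}E_kd_k$, and $A_kd_k-d_0=J_0^{-1}(H(z_0)-H(z_k))$ has norm at most $2\kappa\alpha b\leqslant\varepsilon$. Thus
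$$\frac1{2\kappa}\leqslant\lambda_k\leqslant\kappa\qquad\text{and}\qquad|\lambda_kt_k-t_0|\leqslant3\varepsilon.$$
There are two cases.

- If $t_0\leqslant2\kappa\sqrt\varepsilon$, then $|t_k|\leqslant6\kappa^2\sqrt\varepsilon$ for all $k$. By (4.3), $a_k\leqslant12\kappa^3\sqrt\varepsilon+2\varepsilon\leqslant\kappa^4\sqrt\varepsilon$.
- If $t_0>2\kappa\sqrt\varepsilon$, then $\sqrt\varepsilon\leqslant t_k\leqslant2$ for all $k$. Since $a_k\geqslant0$, (4.3) gives $a_k\leqslant2a_k/t_k\leqslant2(\gamma_{k+1}-\gamma_k)+4\sqrt\varepsilon$. This telescopes to $\Sigma\leqslant4\kappa+4\sqrt\varepsilon\,b$.

In both cases, $\Sigma\leqslant4\kappa+\kappa^4\sqrt\varepsilon\,b$. □

### 4.2 Halving the residual

The perturbation is made in the space of the unknowns, whereas a kink bound concerns the space of residuals. The next lemma connects the two.

**Lemma 4.2 (points of a random Newton path)** *Let $\Theta$ be a kink bound, $p\in(0,1)$, $\sigma\in(0,\kappa^{-2}]$ and $\Lambda:=\kappa^{16}\Theta/(p\sigma)$. Let $z_0$ be uniform in the cube of center $x$ and side $\sigma$. Then $z_0\in X$ and $\|H(z_0)\|\leqslant1.1$. Furthermore, there is an event $\mathcal G$ of probability at least $1-p/3$ such that*
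$$\mathbb P\big[H^{-1}(\tau H(z_0))\in\mathcal K_r(\varepsilon,s)\,\big|\,\mathcal G\big]\leqslant(\Lambda s/\varepsilon^2)^r$$
*for all $\tau\in[\frac14,1]$, $r\in\{1,2\}$, $\varepsilon\in(0,1]$ and $s>0$.*

*Proof* Since $\kappa\sqrt n\,\sigma\leqslant0.1$, the cube of center $x$ and side $2\sigma$ lies in $X$, and $\|H\|\leqslant1.1$ on it.

Divide the cube of side $\sigma$ into cubes $P$ of side $\sigma':=\sigma/\lceil\kappa^{12}/p\rceil$. Let $P^+$ be the cube concentric with $P$ of side $(1+1/n)\sigma'$. Call $P$ *good* if $r_{1/n}(P^+)=0$, and let $\mathcal G$ be the event that $z_0$ lies in a good cube. The other cubes lie in $\mathcal K_1(1/n,n\sigma')$. By lemma 3.1, their total probability is at most $\kappa^8n^3\sigma'/\sigma\leqslant p/3$.

Condition on $z_0\in P$, where $P$ is good. By lemma 3.2, $D$ varies on $P^+$ by a factor at most 3. Hence $H(z_0)$ has a density bounded by $3/|H(P)|$, and $|H(P^+)|\leqslant9|H(P)|$.

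Set $S:=H^{-1}(\tau H(P))$ and $t:=\sigma'/(8n\kappa)$. Then $S^t\subseteq X$ and, by (3.1),
$$H(S^t)\subseteq\tau\big(H(P)+B(0,\sigma'/(2n))\big)\subseteq\tau H(P^+).$$
By (3.6), the conditional probability is at most
$$\frac{3\,|H(S\cap\mathcal K_r(\varepsilon,s))|}{\tau^n|H(P)|}\leqslant27\Big(\frac{\Theta s}{\varepsilon^2t}\Big)^r.$$
Finally, $27\Theta/t\leqslant432\,n\kappa^{13}\Theta/(p\sigma)\leqslant\Lambda$. □

We state the main estimate in the original units.

**Theorem 4.3 (a constant stepsize halves the residual)** *Suppose that assumption 2.1 holds and that $0<\|H(x)\|\leqslant h_0$. Let $\Theta$ be a kink bound of the equation normalized at $x$, for instance $\Theta=\kappa^{14m+10}$. Let $p\in(0,1)$ and $\sigma\in(0,\kappa^{-2}]$, and let $N$ be an integer such that*
$$N\geqslant\Big(\frac{\kappa^{21}\Theta}{p^2\sigma}\Big)^{21}. \tag{4.4}$$
*Draw $z_0$ uniformly in the cube of center $x$ and side $\sigma\|H(x)\|/\mu$. Then, with probability at least $1-p$ and for every choice of the matrices $J_k$, the iterates $z_0,\dots,z_N$ of (2.2) with $\alpha=1/N$ are well defined, satisfy $\|H(z_k)\|<2\|H(x)\|$, and*
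$$\|H(z_N)\|\leqslant\tfrac12\|H(x)\|.$$

*Proof* Normalize the equation, take $\Lambda$ from lemma 4.2, and set
$$R:=\kappa^5\Lambda/p,\qquad\varepsilon:=R^{-2},\qquad s:=R^{-10}.$$
Condition (4.4) reads $\alpha\leqslant R^{-21}=s^2/R$.

For $0\leqslant k\leqslant N$, one has $(1-\alpha)^k\in[\frac14,1]$. Define $\bar z_k:=H^{-1}((1-\alpha)^kH(z_0))$, which is a point of the Newton path. Split the $N$ steps into consecutive blocks of $b:=\lfloor s/(4\alpha)\rfloor$ steps, the last block being possibly shorter. There are at most $6/s$ blocks. To the block starting at index $k$, attach the ball $B(\bar z_k,s)\subseteq X$. These balls depend only on $z_0$.

[*Kinks along the path*] Condition on $\mathcal G$ and apply lemma 4.2. The probability that some ball has $r_\varepsilon\geqslant2$ is at most
$$\frac6s\Big(\frac{\Lambda s}{\varepsilon^2}\Big)^2=\frac{6\Lambda^2}{R^2}\leqslant\frac p3.$$
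The expected number of balls with $r_{1/2}\geqslant1$ is at most $(6/s)\,4\Lambda s=24\Lambda$. By Markov's inequality, this number exceeds $72\Lambda/p$ with probability at most $p/3$.

Hence, with unconditional probability at least $1-p$, all the balls have $r_\varepsilon\leqslant1$, and all but at most $72\Lambda/p$ of them have $r_{1/2}=0$. We assume this from now on.

[*Tracking the path*] One has $2\kappa\alpha b\leqslant\kappa s/2\leqslant\varepsilon\leqslant1/(2\kappa)$. So lemma 4.1 applies to any block whose iterates stay in its ball. We use point 1 of that lemma when $r_{1/2}=0$, and point 2 otherwise. Over all the blocks, the resulting bounds add up to at most
$$\frac6s\,4\kappa\alpha+\frac{72\Lambda}p\,\kappa^4\sqrt\varepsilon\,\frac s4\leqslant\frac{24\kappa s}R+\frac{18s}\kappa\leqslant\frac s4. \tag{4.5}$$

We prove by induction that each block stays in its ball. Suppose that this holds for the blocks preceding the one that starts at index $k$. Then $z_k\in X$ and, by (3.1), (4.1) and (4.5),
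$$\|z_k-\bar z_k\|\leqslant\|H(z_k)-(1-\alpha)^kH(z_0)\|\leqslant\sum_{i<k}\|\Delta_i\|\leqslant\frac s4.$$
A step taken from a point of $X$ is well defined and has length at most $2\alpha$. The iterates of the block therefore remain within $s/4+2\alpha b\leqslant3s/4$ of $\bar z_k$. This completes the induction.

All the iterates thus lie in $X$, and
$$\|H(z_N)\|\leqslant1.1\,(1-1/N)^N+s/4\leqslant1/2.\qquad\square$$

### 4.3 Global complexity and fast local convergence

**Theorem 4.4 (complexity and convergence of algorithm 2.5)** *Suppose that assumption 2.1 holds. Set $\Theta:=\kappa^{14\lceil\log_2(n+2)\rceil+10}$, or $\Theta:=\kappa^4$ under the hypotheses of proposition 3.6. Then algorithm 2.5, started at $x_0$, has the following properties.*

1) *Each iteration ends almost surely and solves at most $6(16\kappa^{22}\Theta)^{42}$ linear systems on average. For $\eta\in(0,1)$, the expected number of linear systems needed to reach $\|H(x)\|\leqslant\eta\|H(x_0)\|$ is therefore at most*
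$$\kappa^{O(\log n)}\lceil\log_2(1/\eta)\rceil,$$
*and at most $\kappa^{O(1)}\lceil\log_2(1/\eta)\rceil$ under the hypotheses of proposition 3.6. The constants in the exponents are absolute.*
2) *Almost surely, the algorithm stops at a solution $\bar x$ or its iterates converge superlinearly to a solution $\bar x$.*
3) *The convergence is quadratic if $H$ is strongly semismooth at $\bar x$, and finite if $H$ is piecewise affine.*

*Proof* 1) Condition on the current iterate $x$, which satisfies $\|H(x)\|\leqslant h_0$. The matrices used by the algorithm are taken at points of $\mathcal L$, so they are nonsingular.

In normalized units, $1/\kappa\leqslant\|d\|\leqslant1$. The cube of step 3.1 therefore has a side $\sigma\in[N^{-1/42}/\kappa,\,N^{-1/42}]$. If $N\geqslant N_0:=(16\kappa^{22}\Theta)^{42}$, then $\sigma\leqslant\kappa^{-2}$ and (4.4) holds with $p=1/4$. Such a trial succeeds with probability at least $3/4$, whatever happened before.

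Let $N_1$ be the first power of 2 with $N_1\geqslant N_0$. Step 2 and the trials with $N<N_1$ solve at most $N_1$ systems. The later trials solve on average at most $\sum_{i\geqslant0}4^{-i}2^iN_1=2N_1$ systems. The total is at most $6N_0$. Since every iteration halves the residual, point 1 follows.

2) In a completed trial, $\|d_k\|\leqslant2\|H(x)\|/\mu$. Hence every iteration satisfies $\|x_+-x\|\leqslant(2+\sqrt n)\|H(x)\|/\mu$. The residuals decrease geometrically, so the iterates form a Cauchy sequence, whose limit $\bar x$ is a zero of $H$.

Convex functions are semismooth [20], so $H$ is semismooth at $\bar x$ by (D). This implies that $H(x)-J(x-\bar x)=o(\|x-\bar x\|)$ for $J\in\partial_BH(x)$ [25]. As in [24], it follows that
$$\|x+d-\bar x\|\leqslant\frac1\mu\|H(x)-J(x-\bar x)\|=o(\|x-\bar x\|). \tag{4.6}$$
Since $H$ is bi-Lipschitz near $\bar x$, the test of step 2 is eventually always passed. Then (4.6) gives the superlinear convergence.

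3) The middle term of (4.6) is $O(\|x-\bar x\|^2)$ under strong semismoothness. It vanishes near $\bar x$ when $H$ is piecewise affine. □

**Corollary 4.5 (LCP with a P-matrix)** *Let $M$ be a P-matrix, with $(M,q)$ scaled so that $\|M\|\leqslant1/2$. Let $\beta$ be the largest norm of $J^{-1}$ over the matrices $J$ whose $i$th row is, for each $i$, that of $M$ or that of the identity. From any $x_0$, algorithm 2.5 applied to $\min(Mx+q,x)=0$ divides the residual by $1/\eta>1$ after at most $(n\beta)^{O(1)}\lceil\log_2(1/\eta)\rceil$ Newton-min steps on average. Almost surely, it finds the solution in finitely many steps.*

*Proof* The determinants of the matrices $J$ are the principal minors of $M$, the empty minor being 1, so they are positive. By example 2.3, assumption 2.1 holds with $\mu=1/\beta$ and $L=n$. The hypotheses of proposition 3.6 hold with $\ell=0$, and theorem 4.4 applies. □

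## 5 Conclusion

On a regular DC equation, the semismooth Newton direction can be globalized although it is not a descent direction. A small constant stepsize can trap the iteration where several kinks meet. After a random perturbation, it avoids these places with high probability, and the defects incurred at the other kinks have a small sum. The resulting complexity is quasi-polynomial in the condition number. It is polynomial in that number for regular complementarity problems in standard form with $F'$ Lipschitz and $\|F'\|\leqslant1/2$.

Proposition 3.7 shows that the volume estimate cannot be made polynomial, but it is not a lower bound on the cost of any algorithm. We do not know whether some method solves all regular DC equations with $\kappa^{O(1)}$ evaluations per halving of the residual, or whether a deterministic method can achieve $\kappa^{O(\log n)}$.

## References

1. G. Alberti, L. Ambrosio, and P. Cannarsa. On the singularities of convex functions. *Manuscripta Mathematica*, 76:421–435, 1992.
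2. J.C. Alexander, T.-Y. Li, and J.A. Yorke. Piecewise smooth homotopies. In *Homotopy Methods and Global Convergence*. Plenum Press, 1983.
3. C. Beltrán and L.M. Pardo. Smale's 17th problem: average polynomial time to compute affine and projective solutions. *Journal of the American Mathematical Society*, 22:363–385, 2009.
4. I. Ben Gharbia and J.Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.
5. J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Inventiones Mathematicae*, 191:321–339, 2013.
6. F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
7. J.-P. Dussault, M. Frappier, and J.Ch. Gilbert. Polyhedral Newton-min algorithms for complementarity problems. Version of March 15, 2024.
8. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
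9. T. Fujisawa and E.S. Kuh. Piecewise-linear theory of nonlinear networks. *SIAM Journal on Applied Mathematics*, 22:307–328, 1972.
10. S.-P. Han, J.-S. Pang, and N. Rangaraj. Globally convergent Newton methods for nonsmooth equations. *Mathematics of Operations Research*, 17:586–607, 1992.
11. P.T. Harker and J.-S. Pang. A damped-Newton method for the linear complementarity problem. In *Computational Solution of Nonlinear Systems of Equations*, Lectures in Applied Mathematics 26. AMS, 1990.
12. P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.
13. F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.
14. J. Katzenelson. An algorithm for solving nonlinear resistor networks. *Bell System Technical Journal*, 44:1605–1620, 1965.
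15. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer, 1991.
16. S. Kong and A.S. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. *Mathematics of Operations Research*, 49, 2024.
17. G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
18. Y.T. Lee, A. Sidford, and S.S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.
19. H. Ma, L.A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
20. R. Mifflin. Semismooth and semiconvex functions in constrained optimization. *SIAM Journal on Control and Optimization*, 15:959–972, 1977.
21. Yu. Nesterov. Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software*, 22:469–483, 2007.
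22. J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
23. J.-S. Pang. Newton's method for B-differentiable equations. *Mathematics of Operations Research*, 15:311–341, 1990.
24. L. Qi. Convergence analysis of some algorithms for solving nonsmooth equations. *Mathematics of Operations Research*, 18:227–244, 1993.
25. L. Qi and J. Sun. A nonsmooth version of Newton's method. *Mathematical Programming*, 58:353–367, 1993.
26. D. Ralph. Global convergence of damped Newton's method for nonsmooth equations via the path search. *Mathematics of Operations Research*, 19:352–389, 1994.
27. T. Roubal. On semilocal convergence of a semismooth\* Newton method. arXiv:2611.32177, 2026.
28. D.A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.
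29. K. Ueda and N. Yamashita. Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem. *Journal of Optimization Theory and Applications*, 152:450–467, 2012.
30. L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.
31. N. Yudin and A. Gasnikov. Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.
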